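# Projecting Before Orthogonalizing: Muown Can Be Exponentially Slower Than Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Muown (Lion et al., 2026) runs Muon on the direction of a weight-normalized matrix and trains the row magnitudes separately. Its stationarity guarantees have the same form as Muon's. Muon also solves certain ill-conditioned problems at a linear rate independent of the condition number, and we show that Muown does not inherit this property. We assume exact gradients, exact orthogonalization, and that the matrix being orthogonalized is never singular.

On an $n\times n$ log-determinant loss whose data matrix has condition number $2^{\Theta(n^2)}$, Muon reaches loss gap $\varepsilon$ in $O(n^2+\log(1/\varepsilon))$ steps. Muown with heavy-ball momentum keeps a constant gap for $2^{n/2-3}$ steps. This holds for all step sizes, momentum coefficients and row-symmetric magnitude updates, even if they are chosen in hindsight. On an $8\times8$ least-squares problem with condition number $\kappa$, Muown needs $\Omega(\kappa^{1/4})$ steps, also with Nesterov momentum, if its relative steps are at most $1/8$ and its magnitudes stay within a constant factor of one. The bound becomes $\Omega(\sqrt\kappa)$ if the momentum is at least $1/2$ and the step size never more than triples. Exact steepest descent in the tangent space solves both problems at a linear rate with all row norms fixed.

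## 1 Introduction

Muon (Jordan et al., 2024) replaces a gradient by its polar factor, so a direction with a tiny gradient moves as far as one with a large gradient. Stationarity bounds of order $\sqrt{L\Delta/T}$ do not register this benefit. It appears in problems where the singular directions decouple, on which Muon converges linearly regardless of conditioning (Ma et al., 2026).

Lion et al. (2026) proposed Muown as a substitute for Muon that controls row norms. They prove stationarity bounds of the same form, for a reparameterized loss, and report better perplexity in language-model training. They also observe that Muown's gradients have a higher effective rank, which they read as a sign of better conditioning. It is therefore natural to ask whether their theory can be strengthened to include Muon's condition-number-free rates.

We show that it cannot. Muown removes the radial part of each gradient row before orthogonalizing. This projection passes the residual of a stiff direction to all softer directions, where it decides the sign of the update. A soft direction can turn toward its target only when every stiffer direction is almost solved, and each long step disturbs those directions again. With many curvature scales, the result is the recursion of the Tower of Hanoi.

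### 1.1 Contribution

All lower bounds concern runs with exact polar factors of nonsingular matrices and a magnitude update that treats all rows alike.

- We prove an exponential separation between Muon and Muown with heavy-ball momentum, the version analyzed by Lion et al. (Theorem 1). A single instance defeats every choice of step sizes, momentum coefficients and magnitudes.
- We prove lower bounds polynomial in the condition number that also cover Nesterov momentum. Theorem 2 treats least squares with bounded magnitudes and bounded relative steps. Theorem 3 allows arbitrary magnitudes under a randomly perturbed warmup–decay schedule.
- For fixed hyperparameters and a continuous magnitude update, Theorems 1 and 2 extend to random orthogonal initialization at large width (Proposition 3). The slowdown disappears on both instances if the spectral step is computed within the tangent space (Proposition 4).

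Section 2 discusses earlier work and Section 3 builds the instances. Section 4 states the bounds, Section 5 examines their cause, and Appendix A contains the proofs.

## 2 Related Work

**Preconditioning by Orthogonalization.** Ma et al. (2026) prove condition-number-free rates for momentum-free Muon by splitting its dynamics into scalar sign recursions with geometrically decaying steps. Our upper bound for Muon uses their idea. Shulgin et al. (2026) show that one polar step solves a matrix quadratic whenever the error has orthogonal rows of equal length.

**Magnitude and Direction.** Muown builds on weight normalization (Salimans and Kingma, 2016), whose connection with Rayleigh quotients was used by Kohler et al. (2019). Hübler et al. (2026) interpret Muown as a Riemannian method and introduce AngularMuown, which renormalizes the direction after each step. They note that the implemented update need not be tangent, and they analyze an idealized version in which it is. Spectral steepest descent within a tangent space is the idea behind manifold Muon (Bernstein, 2025). Yang and Lai (2026) study the cheaper alternative of applying the ambient steepest-descent rule to the Riemannian gradient.

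**Algorithm-Specific Lower Bounds.** Gonon et al. (2026) and Parshakova et al. (2026) give non-convergence examples for Muon through reductions to sign descent. The closest result is that of Zhang and Lin (2026), who show that NorMuon's row normalization can cost a factor equal to the number of rows. Their hard function depends on the step-size rule. Our use of nested scales is in the spirit of Klee and Minty (1972).

In comparison, our instances are explicit and independent of the schedule, and the loss relative to Muon is exponential in the dimension. We know of no earlier iteration lower bound separating Muown from Muon.

## 3 Method

**Notation.** We write $\|\cdot\|_{S_\infty}$ for the spectral norm, $\|R\|_{\rm row}$ for the vector of row norms, and $\odot$ for the entrywise product. For invertible $U$, let $\operatorname{polar}(U)=U(U^\top U)^{-1/2}$. For $D$ with unit rows, let $\operatorname{Proj}_D(A)=A-\operatorname{Diag}(\operatorname{diag}(AD^\top))D$.

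Let $D_t$ be the row normalization of $R_t$, and let $W_t=\operatorname{Diag}(\mathbf g_t)D_t$. Muown without weight decay starts from $R_1=W_1$ and iterates

$$
\begin{aligned}
G_t&=\operatorname{Diag}(\mathbf g_t/\|R_t\|_{\rm row})\operatorname{Proj}_{D_t}(\nabla\mathcal L(W_t)), & M_t&=\beta_tM_{t-1}+G_t,\\
U_t&=M_t+\nu G_t, & R_{t+1}&=R_t-\eta_t\operatorname{polar}(U_t).
\end{aligned}\tag{1}
$$

We allow $M_0\in\{0,G_1\}$, any $\eta_t>0$, any $\beta_t\in[0,1]$, and any $\nu\ge0$ with $\nu\beta_t\le1$. Heavy-ball momentum, as in Algorithm 2 of Lion et al., is $\nu=0$. Nesterov momentum, as in their Algorithm 1, is $\beta_t=\beta$ and $\nu=1/\beta$. A separate optimizer updates $\mathbf g_t$ using $\operatorname{diag}(\nabla\mathcal L(W_t)D_t^\top)$. Muon is (1) with $W_t=R_t$ and $G_t=\nabla\mathcal L(W_t)$.

A run is *nondegenerate* if every $U_t$ is invertible, which is exactly when every steepest-descent direction is unique.

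### 3.1 Motivation

**Equal Row Norms.** Let $n$ be a power of two and let $H$ be an orthogonal Hadamard matrix, with entries $\pm n^{-1/2}$. For $x\in\mathbb R^n$, put $[x]=H\operatorname{Diag}(x)H^\top$. All rows of $[x]$ have norm $r=\|x\|_2/\sqrt n$.

**Proposition 1 (Reduction to Coupled Sign Dynamics).** *Let $R=[x]\neq0$, $\mathbf g=g\mathbf 1$ and $w=gx/r$. Suppose that $\nabla\mathcal L([w])=[e\odot w]$. Then the magnitude gradient is $g\lambda\mathbf 1$ and the direction gradient is*

$$
G=\frac{g^2}{r^2}\,\big[(e-\lambda\mathbf 1)\odot x\big],\qquad \lambda=\frac{\sum_je_jx_j^2}{\sum_jx_j^2}.\tag{2}
$$

All rows receive the same magnitude gradient. Hence Adam, Signum, frozen magnitudes, and any other rule that treats rows alike produce $\mathbf g_t=g_t\mathbf 1$. From now on, the magnitudes are a scalar sequence $(g_t)$.

Since $\operatorname{polar}([x])=[\operatorname{sgn}x]$, all matrices in (1) keep the form $[\cdot]$. We write $R_t=[x_t]$ and $W_t=[w_t]$, and denote the coordinates of the other matrices by $G_{t,j}$, $M_{t,j}$ and $U_{t,j}$. Every coordinate of $x_t$ moves by exactly $\eta_t$ in step $t$.

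**Masking.** If $e_j>0$, Muon's gradient always pulls coordinate $j$ toward zero. By (2), Muown's gradient does so only if $e_j>\lambda$. A small residual in one stiff coordinate can make $\lambda$ large, and the softer coordinates are then pushed away from zero.

### 3.2 Hard Instances

Both losses use $\Sigma=[h]$ and start from $W_1=I$. The first $K\le n/2$ coordinates have target $0$. The others, called *anchors*, have target $w_\star=\sqrt{n/(n-K)}$. The resulting matrix $W^\star=[(0,\dots,0,w_\star,\dots,w_\star)]$ has unit rows, as does $W_1$. Let $q\ge16$, and let $\kappa$ be the condition number of $\Sigma$.

**Log-Determinant Loss.** Take $n=2K\ge4$, with $h_j=2q^{K-j}$ for $j\le K$ and $h_j=1/3$ for $j>K$. Then $\kappa=6q^{K-1}$. The loss is the classical water-filling objective

$$
\mathcal L(W)=\tfrac12\operatorname{tr}(W\Sigma W^\top)-\tfrac12\log\det(I+WW^\top).\tag{LD}
$$

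**Least Squares.** Take $n=8$, $K=3$, $\Gamma\ge1$ and $h=(3\Gamma q^2,3\Gamma q,3\Gamma,1,\dots,1)$. Then $\kappa=3\Gamma q^2$. The loss is

$$
\mathcal L(W)=\tfrac12\operatorname{tr}\big((W-W^\star)\Sigma(W-W^\star)^\top\big).\tag{LS}
$$

In both cases $W^\star$ is a global minimizer, and we write $\mathcal L_\star=\mathcal L(W^\star)$.

**Nondegeneracy.** On these instances $U_1$ is invertible. Given the past, $\beta_{t+1}$ and $g_{t+1}\ne0$, only countably many values of $\eta_t$ make $U_{t+1}$ singular (Appendix A.1). The assumption is thus generic. It is needed because, under the convention $\operatorname{sgn}0=0$, a coordinate placed exactly at zero can stay there.

## 4 Convergence Analysis

We first record that both instances are easy for Muon.

**Proposition 2 (Linear Convergence of Muon).** *Run Muon with $M_0=0$, constant momentum $\beta<1$ and $\eta_t=(1-\rho)\rho^{t-1}$, where $\rho=(1+\beta)/2$ and $\beta,\nu$ are rational. On (LS), the run is nondegenerate and $\|W_t-W^\star\|_{S_\infty}\le\rho^{t-1}$. The same holds on (LD) with $\beta=0$.*

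**Arbitrary Hyperparameters.** Our main result places no restriction on the step sizes or the magnitude sequence.

**Theorem 1 (Exponential Lower Bound).** *Let $n\ge8$ be a power of two, and consider (LD) with $q=12n2^n$. For all sequences $(\eta_t)$, $(\beta_t)$ and $(g_t)$, every nondegenerate run of Muown with $\nu=0$ satisfies*

$$
\mathcal L(W_t)-\mathcal L_\star>\tfrac15\qquad\text{for all }t\le2^{n/2-3}.
$$

On this instance, Muon is within $\varepsilon$ of $W^\star$ after $\lceil\log_2(1/\varepsilon)\rceil$ steps. Since $\log\kappa=\Theta(n^2)$, its loss gap is at most $\varepsilon$ after $O(n^2+\log(1/\varepsilon))$ steps. The theorem quantifies over all sequences, so it includes line searches, momentum restarts, and schedules designed with full knowledge of the problem.

The proof views $|x_{t,j}|$ as a path of unit speed. This path can have a peak only when all stiffer coordinates are near zero. An excursion of coordinate $j$ therefore splits into at least two excursions of coordinate $j-1$, and the longest possible step roughly halves at every level.

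**Least Squares.** The obstruction is already present for a strongly convex quadratic in fixed dimension, with either form of momentum.

**Theorem 2 (Dependence on the Condition Number).** *Let $c=1/2300$. Consider a nondegenerate run of Muown on (LS) with $1/\Gamma\le|g_t|\le\Gamma$ and $\eta_t\le r_t/8$, where $r_t$ is the row norm of $R_t$. Then $\|W_t-W^\star\|_{S_\infty}>1/4$*

*(a) for all $t\le c\,\Gamma^{-5/2}\kappa^{1/4}$;*

*(b) for all $t\le c\,\Gamma^{-5/2}\kappa^{1/2}$, if also $\beta_t\ge1/2$ and $\eta_{t+1}\le3\eta_t$ throughout.*

The case $\Gamma=1$ contains the frozen-magnitude variant of Lion et al. For $\beta\ge3/4$, the hyperparameters of Proposition 2 are admissible in part (b). With those same hyperparameters, Muon reaches any fixed distance from $W^\star$ in a number of steps independent of $\kappa$.

**Nesterov Momentum with Free Magnitudes.** Adam may drive $g_t$ close to zero, outside the scope of Theorem 2. The next result covers this case for schedules such as warmup–stable–decay, after a small random perturbation.

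**Theorem 3 (Perturbed Schedules).** *Consider (LD) with $n=4$. Let $(\bar\eta_t)$ be deterministic and positive, first nondecreasing and then nonincreasing. Set $\eta_t=(1+\xi_t)\bar\eta_t$, where the $\xi_t$ are independent and uniform on $[0,\xi]$, with $0<\xi\le1$. Let $g_t$ and $\beta_t$ be any functions of $\xi_1,\dots,\xi_{t-1}$. For any admissible $\nu$, the probability that the run is nondegenerate and reaches $\mathcal L(W_t)-\mathcal L_\star\le1/7$ at some $t\le(\xi^2\kappa)^{1/4}/40$ is at most $1/10$.*

These results are consistent with the stationarity bounds of Lion et al., whose constants grow with $\kappa$. They show that those bounds cannot be upgraded to optimality guarantees with polylogarithmic dependence on $\kappa$, even on problems where Muon has such a guarantee.

## 5 Source of the Slowdown

**Random Initialization.** At large width, standard orthogonal initialization plays the role of the Hadamard basis. Let $N=kn$, and let $P_1,\dots,P_n$ project onto disjoint blocks of $k$ coordinates. Let $Q$ be a Haar-distributed $N\times N$ orthogonal matrix, and put $[x]_Q=Q\sum_jx_jP_j$. Consider either loss with $\Sigma=\sum_jh_jP_j$ and $W_1=Q$. For (LS), use the target $[(0,0,0,w_\star,\dots,w_\star)]_Q$. The loss (LD) does not depend on $Q$.

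**Proposition 3 (Large Width).** *Fix $T$, the instance parameters and the hyperparameters. Suppose each magnitude is the same continuous function of its own past gradients, as for frozen magnitudes or Adam with a positive denominator offset. If the corresponding $n\times n$ run $[w_t]$ is nondegenerate, then the $N\times N$ run satisfies*

$$
\max_{t\le T}\big\|W_t-[w_t]_Q\big\|_{S_\infty}\to0\quad\text{in probability as }k\to\infty .
$$

Thus, whenever the small run satisfies Theorem 1 or 2, the same conclusion holds for the large run with probability tending to one, after dividing the loss by $k$. Proposition 2 holds for every $Q$.

**Coherence and Effective Rank.** Two of the diagnostics used by Lion et al. look favorable on our instances. By Lemma 1 below, the row-coherence factor $\|D_t\|_{S_\infty}^2$ never exceeds $2$. Moreover, as $q\to\infty$,

$$
\nabla\mathcal L(W_1)/h_1\to[(1,0,\dots,0)],\qquad G_1/h_1\to\tfrac1n[(n-1,-1,\dots,-1)].
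$$

The projection therefore raises the effective rank (Roy and Vetterli, 2007) from $1$ to $2\sqrt{n-1}$. The added rank comes entirely from the term $-\lambda x$ in (2), which is the term that causes the slowdown.

**Renormalization.** Growth of $R_t$ is not the cause. Suppose the rows are renormalized after every step, as in AngularMuown, with step sizes $\alpha_t$ and momentum $\beta$. The gradient and buffer then become $r_tG_t$ and $r_tM_t$. This is (1) with $\eta_t=\alpha_tr_t$ and $\beta_t=\beta r_{t-1}/r_t$, and $\beta_t\le\beta$ by Lemma 1. Theorems 1 and 2(a) apply under their stated hypotheses.

**Tangent Steps.** Fixed row norms are not the cause either.

**Proposition 4 (Linear Convergence with Fixed Row Norms).** *On either instance, set $g_t=1$ and $R_{t+1}=R_t-2^{-t}O_t$, where $O_t$ is the solution of smallest Frobenius norm to*

$$
\max\big\{\langle G_t,O\rangle:\ \|O\|_{S_\infty}\le1,\ \operatorname{diag}(OR_t^\top)=0\big\}.
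$$

*Then $\|W_t-W^\star\|_{S_\infty}\le2^{2-t}$.*

Replacing this tangent-space problem by a projection followed by a polar factor can therefore cost exponentially many iterations.

## 6 Conclusion

On our instances, Muown's projection couples singular directions that Muon treats independently. The coupling costs a power of the condition number on least squares and exponential time on a loss with many curvature scales. It occurs with bounded coherence, and exact tangent steps avoid it.

**Limitations and Future Work.** We assume exact polar factors and nondegenerate runs. A fixed number of Newton–Schulz iterations is not covered. The condition numbers involved are very large, and we make no claim about language-model training. The exponential bound is proved only for heavy-ball momentum, and we do not show that the exponents in Theorems 2 and 3 are optimal. Proposition 4 concerns our two instances. It remains open how much of its benefit can be obtained in general with one polar factor per step.

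## References

- J. Bernstein. Modular manifolds. Thinking Machines Lab, 2025.
- A. Gonon, A.-A. Muşat and N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.
- F. Hübler, K. Lion, A. Orvieto and N. He. Muown implicitly performs angular step-size decay. arXiv:2606.23637, 2026.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
- V. Klee and G. Minty. How good is the simplex algorithm? *Inequalities III*, 1972.
- J. Kohler et al. Exponential convergence rates for batch normalization: The power of length-direction decoupling in non-convex optimization. *AISTATS*, 2019.
- K. Lion, F. Hübler, B. Li, A. Orvieto and N. He. Muown: Row-norm control for Muon optimization. arXiv:2605.10797, 2026.
- J. Ma, Y. Huang, Y. Chi and Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474, 2026.
- T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos and R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.
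- O. Roy and M. Vetterli. The effective rank: A measure of effective dimensionality. *EUSIPCO*, 2007.
- T. Salimans and D. Kingma. Weight normalization: A simple reparameterization to accelerate training of deep neural networks. *NeurIPS*, 2016.
- E. Shulgin, S. Laing, A. Orvieto and P. Richtárik. A quadratic lens on Muon's polar update: Benefits, pitfalls, and the role of Newton–Schulz. arXiv:2610.30280, 2026.
- K. Yang and L. Lai. Manifold constrained steepest descent for smooth and closed-set optimization. arXiv:2601.21487, 2026.
- J. Zhang and T. Lin. The row normalization puzzle in Muon. arXiv:2609.39114, 2026.

## A Proofs

### A.1 Proposition 1 and Properties of the Instances

*Proof of Proposition 1.* Since $H_{ij}^2=1/n$,

$$
\operatorname{diag}([x][y]^\top)=\tfrac1n\langle x,y\rangle\mathbf 1.\tag{3}
$$

Hence $D=[x/r]$, and the magnitude gradient is $\frac{g}{nr^2}\sum_je_jx_j^2\,\mathbf 1=g\lambda\mathbf 1$. The direction gradient is $(g/r)[e\odot w-g\lambda x/r]$, which equals (2). ∎

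**The Loss (LD).** The gradient is $W\Sigma-(I+WW^\top)^{-1}W$, so $e_j=h_j-(1+w_j^2)^{-1}$. Thus $1\le h_j/2\le e_j<h_j$ for $j\le K$, and $-1<e_j<1/3$ for anchors.

We have $\mathcal L([w])=\sum_jf_j(w_j)$, where $f_j(s)=\frac12h_js^2-\frac12\log(1+s^2)$. For $j\le K$, we have $f_j(s)\ge s^2/2$ and $f_j(0)=0$. For anchors, the minimum is attained at $\sqrt2$ and equals $\frac13-\frac12\log3<-0.215$.

For general $W$, let $S=H^\top W^\top WH$. Hadamard's inequality $\det(I+S)\le\prod_j(1+S_{jj})$ gives $\mathcal L(W)\ge\sum_jf_j(\sqrt{S_{jj}})$. So $W^\star$ is a global minimizer.

**The Loss (LS).** Here $e_j=h_j$ for $j\le3$, and $e_j=1-w_\star/w_j$ for anchors.

Throughout the appendix, put

$$
z_t=1+\sum_{s<t}\eta_s,\qquad u_{t,j}=|x_{t,j}|/z_t\le1.
$$

**Lemma 1.** *Consider a nondegenerate run on (LD), or on (LS) with $|g_t|\ge1/\Gamma$. Every anchor of $x_t$ equals $z_t$. Moreover, $r_t$ is nondecreasing and*

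$$
1\le\|D_t\|_{S_\infty}^2=z_t^2/r_t^2\le n/(n-K)\le2.
$$

*Proof.* Suppose the anchors equal $z_s$ for all $s\le t$. Then they share one value of $e$, and it is the smallest coordinate of $e$. For (LD), this follows from the bounds above. For (LS), $r_s\le z_s$ gives $|w_{s,n}|\ge1/\Gamma$, so

$$
|e_{s,n}|\le1+\sqrt{8/5}\,\Gamma<h_3.\tag{4}
$$

By (2), the anchor coordinates of $G_s$ are nonpositive for $s\le t$. Those of $U_t$ are then nonpositive, and negative by nondegeneracy. So the anchors increase by $\eta_t$.

The bounds on $z_t/r_t$ follow from $u_{t,j}\le1$. Finally, $\|x_{t+1}\|_2^2-\|x_t\|_2^2\ge2\eta_t(n-2K)z_t\ge0$. ∎

**Nondegeneracy Is Generic.** We keep the setting of Lemma 1 and use $q\ge\max\{16,2n\}$, which holds in all three theorems. If all $|x_j|$ are equal, $\lambda$ is the plain average of $e$ and lies strictly between $e_2$ and $e_1$. Hence $U_1$ is invertible.

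Now fix the past, $\beta_{t+1}$ and $g_{t+1}\neq0$. Each $G_{t+1,j}$ is a real-analytic function of $\eta_t>0$. As $\eta_t\to\infty$, it tends to zero. It is also eventually nonzero, because every $u_{t+1,i}$ tends to one. So $U_{t+1,j}=\beta_{t+1}M_{t,j}+(1+\nu)G_{t+1,j}$ is a nonconstant analytic function, and it has at most countably many zeros.

### A.2 Exponential Lower Bound (Theorem 1)

Interpolate $x_{t,j}$ linearly between the points $z_t$, and let $y_j(z)$ be the absolute value of this interpolation. The function $y_j$ is piecewise linear with slopes $\pm1$. For $j\le K$, define

$$
A_j=\{z_t:\lambda_t<h_j\},\qquad\text{so that } A_K\subseteq\dots\subseteq A_1 .
$$

**Step 1: stiffer coordinates are small on these sets.** For $j<K$, the bounds on $e$ give $\lambda_t\ge h_ju_{t,j}^2/(2n)-1$. Since $h_{j+1}+1\le\frac32h_{j+1}$,

$$
\lambda_t<h_{j+1}\quad\Longrightarrow\quad u_{t,j}^2\le3n/q.\tag{5}
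$$

Set $\delta=\sqrt{3n/q}=2^{-K-1}$. Then $y_j(z)\le\delta z$ for all $z\in A_{j+1}$.

**Step 2: every peak of $y_j$ lies in $A_j$.** The function $y_j$ is convex within each step, so it can peak only at some $z_t$. Suppose $t\ge2$, $z_t\notin A_j$, and $y_j$ increases just to the left of $z_t$.

Then $s=\operatorname{sgn}x_{t,j}$ is the direction of the previous step. As $\nu=0$, this means $sM_{t-1,j}<0$. Also $e_{t,j}<h_j\le\lambda_t$, so $sG_{t,j}\le0$. Hence $sM_{t,j}\le0$, and the inequality is strict by nondegeneracy. Thus $y_j$ continues to increase.

Similarly, $y_j$ increases in the first step if $z_1\notin A_j$, because $M_1$ is a positive multiple of $G_1$. It follows that

$$
x_{t,j}=z_t\quad\text{whenever }z_t\le\min A_j,\tag{6}
$$

where $\min\emptyset=\infty$.

**Step 3: the gaps halve at every level.** Suppose $A_K\ne\emptyset$. Put $Z=\min A_K$, $Z_0=\min A_{K-1}$ and $\ell=Z-Z_0$. By (6) and Step 1, $y_{K-1}(Z_0)=Z_0$ and $y_{K-1}(Z)\le\delta Z$. Therefore $\ell\ge Z_0-\delta Z$, which implies $Z\le3\ell$.

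For $j\le K-1$, the set $A_j$ contains both $Z_0$ and $Z$. Let $\ell_j$ be the largest distance between consecutive points of $A_j\cap[Z_0,Z]$. We claim that

$$
\ell_j\le\tfrac12\ell_{j+1}+\delta Z\qquad(j\le K-2).\tag{7}
$$

Take consecutive points $a<b$ of $A_j\cap[Z_0,Z]$. There are consecutive points $a'<b'$ of $A_{j+1}\cap[Z_0,Z]$ with $a'\le a<b\le b'$. By Step 2, $y_j$ first decreases and then increases on $[a,b]$, where either part may be empty. Since $y_j\ge0$, this gives $b-a\le y_j(a)+y_j(b)$. Step 1 and the unit speed give

$$
y_j(a)\le\delta Z+(a-a'),\qquad y_j(b)\le\delta Z+(b'-b).
$$

Combining the three inequalities yields $2(b-a)\le(b'-a')+2\delta Z$, which proves (7).

**Step 4: counting steps.** Iterating (7) from $\ell_{K-1}\le\ell$ gives

$$
\ell_1\le2^{2-K}\ell+2\delta Z\le7\cdot2^{-K}\ell .
$$

Every step between $Z_0$ and $Z$ has length at most $\ell_1$. Reaching $Z$ therefore takes at least $2^K/7$ steps.

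Whether or not $A_K$ is empty, (6) now gives $x_{t,K}=z_t$ for all $t\le2^{K-3}$. At these times $w_{t,K}=w_{t,n}$. Since $f_K(s)+f_n(s)=\frac76s^2-\log(1+s^2)\ge0$, these two coordinates alone contribute more than $0.215$ to the loss gap. ∎

### A.3 Least Squares (Theorem 2)

If $x_{t,3}\ge z_t/4$, then $|w_{t,3}|\ge|w_{t,n}|/4$, and so

$$
\|W_t-W^\star\|_{S_\infty}\ge\max\{|w_{t,n}|/4,\ |w_{t,n}-w_\star|\}\ge w_\star/5>1/4 .
$$

It therefore suffices to bound from below the first time $T$ with $x_{T,3}<z_T/4$. Assume that $T$ is finite.

Write $y_t=x_{t,3}$, $m_t=M_{t,3}$ and $p_t=G_{t,3}$. For $t<T$ we have $\eta_t\le z_t/8\le y_t/2$, so $y_t/2\le y_{t+1}\le3y_t/2$. Let $I$ be the set of times $t<T$ at which $y_t$ decreases. Since $y_T=z_T-2\sum_{t\in I}\eta_t$,

$$
\sum_{t\in I}\eta_t>\tfrac38z_T.\tag{8}
$$

Put $E_t=q^2u_{t,1}^2+qu_{t,2}^2$. Lemma 1 and (4) give

$$
h_3(E_t/8-1)\le\lambda_t\le h_3(E_t/5+1),\qquad \frac1{\Gamma^2z_t^2}\le\frac{g_t^2}{r_t^2}\le\frac{8\Gamma^2}{5z_t^2}.\tag{9}
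$$

In particular, $p_1<0$ and $1\notin I$. For $t<T$ we have $1/(16\Gamma^2)\le w_{t,3}^2\le2\Gamma^2$, and hence

$$
p_ty_t=w_{t,3}^2(h_3-\lambda_t)\le h_3\Big(4\Gamma^2-\frac{E_t}{128\Gamma^2}\Big).\tag{10}
$$

**Step 1: the stiff coordinates are small on average over $I$.** Let $V_t=m_t^+y_{t+1}$, where $m^+=\max\{m,0\}$. Then $V_0=0$.

For $t\in I$ we have $V_t\le V_{t-1}+p_ty_t$. If $m_t>0$, this follows from $y_{t+1}\le y_t$ and $m_t\le m_{t-1}^++p_t$. If $m_t\le0$, then $V_t=0$, and $m_t+\nu p_t>0$ forces $p_t>0$.

For $t<T$ outside $I$, we have $(1+\nu)m_t-\nu\beta_tm_{t-1}=U_{t,3}<0$. Since $\nu\beta_t\le\min\{\nu,1\}\le(1+\nu)/2$, this gives $m_t^+\le m_{t-1}^+/2$. Hence $V_t\le\frac34V_{t-1}$.

Summing over $t<T$, and then applying (10), gives

$$
0\le\frac14\sum_{t<T,\ t\notin I}V_{t-1}\le\sum_{t\in I}p_ty_t,\qquad\text{and so}\qquad\sum_{t\in I}E_t\le512\,\Gamma^4T.\tag{11}
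$$

Define $\delta_t=(\sqrt{E_t}+9\Gamma^2)/\sqrt q$ and $\epsilon_t=\delta_tz_T$. Then $u_{t,1},u_{t,2}\le\delta_t$. By (11) and the Cauchy–Schwarz inequality,

$$
\sum_{t\in I}\delta_t\le32\,\Gamma^2T/\sqrt q.\tag{12}
$$

**Step 2: each useful step requires a long recovery.** We show that consecutive elements $a<b$ of $I$ satisfy

$$
4\eta_a\le z_b-z_a+6\epsilon_a+3\epsilon_b.\tag{13}
$$

If $\eta_a<2\delta_az_a$, this follows from $z_b-z_a\ge\eta_a$. So assume $\eta_a\ge2\delta_az_a$. Then $\delta_a\le1/16$ and $E_a\le q$. Also $|x_{a,j}|\le\eta_a/2\le|x_{a+1,j}|$ for $j=1,2$.

By (9), $|h_2-\lambda_a|\le2h_2$, and so

$$
|G_{a,2}|\le\tfrac85\,\Gamma^2h_2\eta_a/z_a^2.
$$

Since $z_{a+1}\le9z_a/8$, we have $u_{a+1,1}\ge8\delta_a/9\ge8\Gamma^2/\sqrt q$. Then (9) gives $\lambda_{a+1}-h_2\ge6\Gamma^4h_2$. With $s=\operatorname{sgn}x_{a+1,2}$, it follows that

$$
-sG_{a+1,2}\ge\tfrac{64}{27}\,\Gamma^2h_2\eta_a/z_a^2>|G_{a,2}|.
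$$

Step $a$ moves coordinate $2$ in direction $s$, so $s(M_{a,2}+\nu G_{a,2})<0$. Since $\nu\beta_{a+1}\le1$, we get $\beta_{a+1}sM_{a,2}\le|G_{a,2}|$. Hence $sM_{a+1,2}<0$.

Let $\tau$ be the first time in $(a,b]$ with $\lambda_\tau<h_2$, or $\tau=b$ if there is none. By induction, $sG_{t,2}\le0$ and $sM_{t,2}\le0$ for $a<t<\tau$, and coordinate $2$ moves away from zero in all these steps. Writing $\ell=z_\tau-z_{a+1}$, we obtain

$$
|x_{\tau,2}|\ge\eta_a-\epsilon_a+\ell .
$$

Next, $u_{\tau,1}\le\delta_b$. This is immediate if $\tau=b$. Otherwise (9) gives $E_\tau\le16q$, so $u_{\tau,1}\le4/\sqrt q\le\delta_b$. Since $|x_{a+1,1}|\ge\eta_a-\epsilon_a$, we conclude that $\ell\ge\eta_a-\epsilon_a-\epsilon_b$.

Finally, coordinate $2$ must return to $|x_{b,2}|\le\epsilon_b$. Therefore

$$
z_b-z_a\ge\eta_a+\ell+(\eta_a-\epsilon_a+\ell-\epsilon_b)\ge4\eta_a-3\epsilon_a-3\epsilon_b,
$$

which proves (13).

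**Step 3: part (a).** The last element $a$ of $I$ has $\eta_a\le z_T/9$, so $4\eta_a\le z_T-z_a+z_T/3$. Add this to all the inequalities (13), and use (8) and (12):

$$
\frac32<\frac4{z_T}\sum_{t\in I}\eta_t\le\frac43+\frac{288\,\Gamma^2T}{\sqrt q}.
$$

Thus $T>\sqrt q/(1728\,\Gamma^2)$.

**Step 4: part (b).** Now $\beta_t\ge1/2$, so $\nu\le2$. Let $J=\{t\ge1:t\notin I,\ t+1\in I\}$. For $t\in J$,

$$
0<U_{t+1,3}=\beta_{t+1}(\beta_tm_{t-1}+p_t)+(1+\nu)p_{t+1},
$$

so $-p_t\le m_{t-1}^++6p_{t+1}^+$. Since $y_t\le y_{t+1}$, inequality (10) gives $-p_ty_t\le V_{t-1}+24h_3\Gamma^2$.

By (10) and (11), $\sum_{t\in J}V_{t-1}\le16h_3\Gamma^2T$. Applying (10) once more yields $\sum_{t\in J}E_t\le128\cdot44\,\Gamma^4T$. Together with (11), we have $\sum_{t\in I\cup J}E_t\le6144\,\Gamma^4T$, and so

$$
\sum_{t\in I\cup J}u_{t,1}\le79\,\Gamma^2T/q .
$$

For $t\in I$ we have $t-1\in I\cup J$ and $\eta_t\le3\eta_{t-1}\le3(|x_{t-1,1}|+|x_{t,1}|)$. Hence (8) gives $3/8<474\,\Gamma^2T/q$, that is, $T>q/(1264\,\Gamma^2)$.

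Substituting $q=\sqrt{\kappa/(3\Gamma)}$ proves both parts. ∎

### A.4 Perturbed Schedules (Theorem 3)

Let $T=\lfloor(\xi^2\kappa)^{1/4}/40\rfloor$, and assume $T\ge1$. Condition on $\xi_1,\dots,\xi_{t-1}$, with $U_1,\dots,U_t$ invertible. Then $x_{t+1,1}$ is uniform on an interval of length $\xi\bar\eta_t$. By a union bound, outside an event of probability at most $1/10$, a nondegenerate run satisfies

$$
|x_{t+1,1}|\ge\frac{\xi\bar\eta_t}{20T}\qquad(t\le T).\tag{14}
$$

Consider such a run. Let $\tau$ be the last $t\le T$ with $\bar\eta_t\ge z_t/(8T)$, or $0$ if there is none. We claim that $u_{t,1}\ge\xi/(160T^2)$ for $1\le t\le\tau$.

If $z_t\le3/2$, then $|x_{t,1}|\ge2-z_t\ge1/2$, and the claim holds. Otherwise $z_t/3\le z_t-1\le2\sum_{s<t}\bar\eta_s$, so some $s<t$ has $\bar\eta_s\ge z_t/(6T)$. Also $\bar\eta_\tau\ge z_t/(8T)$. The schedule first rises and then falls, so $\bar\eta_{t-1}\ge\min\{\bar\eta_s,\bar\eta_\tau\}\ge z_t/(8T)$. The claim now follows from (14).

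By the choice of $T$, we get $u_{t,1}^2>72/\kappa=3n/q$ for $t\le\tau$. The implication (5) holds for every $q$ and $\nu$, so $\lambda_t\ge h_2$ at these times. By induction, $G_{t,2}\le0$ and $U_{t,2}<0$ for $t\le\tau$, and so $x_{t,2}=z_t$ for $t\le\tau+1$. For every later $t\le T$,

$$
z_t-x_{t,2}\le2\sum_{\tau<s<t}\eta_s\le4T\cdot\frac{z_t}{8T}=\frac{z_t}2 .
$$

Thus $|w_{t,2}|\ge|w_{t,4}|/2$ for all $t\le T$, and

$$
f_2(w_{t,2})+f_4(w_{t,4})\ge\min_{v\ge0}\Big\{\tfrac7{24}v-\tfrac12\log(1+v)\Big\}=\tfrac5{24}-\tfrac12\log\tfrac{12}7>-0.062 .
$$

The loss gap therefore exceeds $0.215-0.062>1/7$. ∎

### A.5 Upper Bounds (Propositions 2 and 4)

*Proof of Proposition 2.* By induction, the first $K$ coordinates equal $\rho^{t-1}>0$. Let $d_t=w_{t,n}-w_\star$ be the common anchor error, so that $|d_1|\le1$.

On (LS), $U_{t,n}$ is a positive multiple of a weighted mean $\bar d_t$ of $d_1,\dots,d_t$. The weights and iterates are rational and $w_\star$ is irrational, so $\bar d_t\ne0$. Terms of age at least $k$ have total weight at most $\beta^k$. Hence

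$$
|\bar d_t-d_t|\le\sum_{k=1}^{t-1}\beta^k\eta_{t-k}\le\frac{\beta\eta_t}{\rho-\beta}.
$$

Assume $|d_t|\le\rho^{t-1}$. If $|d_t|>\beta\eta_t/(\rho-\beta)$, the step points toward the target, and $|d_{t+1}|\le\max\{|d_t|-\eta_t,\eta_t\}\le\rho^t$. Otherwise $|d_{t+1}|\le\rho\eta_t/(\rho-\beta)=\rho^t$.

On (LD) with $\beta=0$, the anchors stay positive because $\sum_{s<t}\eta_s<1$. Their gradient therefore has the sign of $d_t$, and the same argument applies. ∎

*Proof of Proposition 4.* Suppose the first $K$ coordinates of $x_t$ equal $y=2^{1-t}$ and the anchors equal some $z\ge1$. As in Lemma 1, $e_j>e_n$ for $j\le K$. Every feasible $O$ satisfies $\langle R_t,O\rangle=0$. With $\tilde O=H^\top OH$, equation (2) therefore gives

$$
\langle G_t,O\rangle=\frac{y}{r_t^2}\sum_{j\le K}(e_j-e_n)\tilde O_{jj}.
$$

Put $\theta=Ky/((n-K)z)\in(0,1]$. By (3), the matrix $[(1,\dots,1,-\theta,\dots,-\theta)]$ is feasible. It is optimal, and every optimizer has $\tilde O_{jj}=1$ for $j\le K$. The remaining diagonal entries must then sum to $-(n-K)\theta$, so this matrix is the optimizer of smallest Frobenius norm.

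The step halves $y$ and increases $z$, which closes the induction. With $u=y/z\le2^{1-t}$, we have

$$
w_{t,n}=w_\star\Big(1+\frac{Ku^2}{n-K}\Big)^{-1/2},\qquad w_{t,j}=u\,w_{t,n}\quad(j\le K).
$$

Every coordinate error is thus at most $\sqrt2\,u\le2^{2-t}$. ∎

### A.6 Large Width (Proposition 3)

Each row of $Q$ is uniform on the unit sphere. Concentration on the sphere and a union bound give $\max_{i,j}|(QP_jQ^\top)_{ii}-1/n|\to0$ in probability. For fixed $x,y$, identity (3) therefore holds for $[\cdot]_Q$ up to an error that vanishes in $\ell_\infty$. The formulas for the loss, its gradient and the polar factor hold exactly for $[\cdot]_Q$.

It remains to check that each operation in a step is continuous near the limiting trajectory, with a modulus independent of $N$. We use the spectral norm for matrices and $\ell_\infty$ for vectors.

- Sums and products of bounded matrices have this property.
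- Diagonal extraction has it because $\|\operatorname{diag}A\|_\infty\le\|A\|_{S_\infty}$.
- Row normalization has it because the finitely many limiting row norms $r_t$ are positive.
- The magnitude update applies one continuous function to every row.
- The matrices $(I+WW^\top)^{-1}$ and $(U^\top U)^{-1/2}$ are continuous functions of symmetric matrices whose spectra lie in a fixed compact subset of $(0,\infty)$. For the second matrix this uses nondegeneracy. Uniform polynomial approximation reduces both to sums and products.

Induction over $t\le T$ proves the claim. For the consequence stated in Section 5, note that $\mathcal L/k$ is Lipschitz in the spectral norm on bounded sets, uniformly in $k$, and that the inequalities in Theorems 1 and 2 are strict. ∎
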